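# Social aspiration reinforcement learning without dominance: Walrasian convergence in symmetric Cournot games

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study firms that reinforce a quantity according to how its profit compares with the market average. The market is any symmetric Cournot oligopoly with strictly decreasing demand and a finite set of quantities that contains a Walrasian (price-taking) quantity. Firms may be rematched at random. From every fully mixed initial state, play converges almost surely to the Walrasian outcome under the Roth–Erev rule with any floor on propensities, and under the many-action Börgers–Sarin rule of Fatas, Morales and Jaramillo-Gutiérrez (2024). Those authors treated one linear triopoly and $2\times2$ games, respectively, and conjectured a general dominance property, which we show to be false. We also find the speed of learning. With a zero floor, Roth–Erev play is Walrasian after finitely many periods. With a floor $v>0$ and at least three firms, each firm chooses each non-Walrasian quantity asymptotically $\sqrt{2vt/\Lambda}$ times in $t$ periods, where $\Lambda$ is the sum of the relative losses from unilateral deviations. Under the Börgers–Sarin rule with at least three quantities, exactly one firm deviates infinitely often.

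**Keywords** Cournot competition · Walrasian convergence · Reinforcement learning · Social aspiration level · Urn processes

**JEL Classification** C73 · D83 · L13

## 1 Introduction

Where learning leads in a Cournot market depends on what firms compare their profits with. Imitation of the most successful rival selects the Walrasian outcome (Vega-Redondo 1997). An aspiration level equal to the average profit across markets selects collusion (Dixon 2000; Oechssler 2002). Fatas, Morales and Jaramillo-Gutiérrez (2024), FMJ hereafter, set the aspiration level at the average profit in the firm's own market, and find in the laboratory that this pushes play towards the Walrasian outcome.

FMJ support this finding with three results, all for a fixed group of firms that cannot produce more than the Walrasian quantity. Under "Win-Stay, Lose-Switch" (WS-LS), the Walrasian state is stochastically stable. Under the rule of Roth and Erev (1995) (RE), play converges to it in the linear triopoly of Apesteguia et al. (2007). Under the rule of Börgers and Sarin (2000) (BS), the same holds with two firms and two quantities. The RE result rests on the Walrasian quantity being strictly dominant in relative profits. In their footnote 14, FMJ conjecture that this argument extends to general Cournot games, and they leave the general case open.

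In this paper we settle the general case. We allow any number of identical firms, any strictly decreasing demand, any cost function, and any finite set of quantities that contains a Walrasian quantity. We also allow the random rematching used in FMJ's experiment. Dominance fails in this class, and so does iterated dominance. Nevertheless, both RE and BS converge almost surely from every fully mixed initial state (Propositions 2 and 4). We also find how fast they converge (Propositions 3 and 4), and we add a rate to the WS-LS result (Proposition 1).

The RE rule needs some care even in FMJ's triopoly. Relative profits sum to zero, so reinforcements can be negative, and one must say what happens when a propensity runs out. The theorem of Beggs (2005) that FMJ invoke assumes positive reinforcements. One may truncate propensities at zero, truncate them at a positive floor as in Erev and Roth (1998), or add a constant to all reinforcements. We prove convergence under all three conventions and show that they give different speeds.

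Our starting point is the observation of Morales and Fernandez-de-Cordoba (2012) that a Walrasian firm never earns less than the market average. The closest general convergence results that we know of are those of Beggs (2005). For positive reinforcements, he shows that RE eliminates iteratively dominated strategies and converges in two-person constant-sum games whose unique equilibrium is pure. We follow him in applying martingale arguments to propensities, but we need neither positivity, nor dominance, nor two players. Block et al. (2019) study a different form of learning by social comparison, in populations with limited memory.

Section 2 presents the model and the results for the three rules. Section 3 concludes. The Appendix collects the probabilistic tools.

## 2 Convergence theorems

A market has $n\ge2$ firms. Each chooses a quantity from a finite set $\Gamma$ with $m\ge2$ elements and earns $\pi_i=P(Q)q_i-c(q_i)$, where $Q$ is total output. We maintain the following assumption throughout.

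**Assumption W** There is a quantity $w\in\Gamma$ such that

- (W1) $P(nw)w-c(w)\ge P(nw)s-c(s)$ for all $s\in\Gamma$;
- (W2) $(P(Q)-P(nw))(Q-nw)<0$ for every feasible total output $Q\ne nw$.

Condition (W1) says that $w$ is Walrasian. With convex costs it follows from $P(nw)=c'(w)$. Condition (W2) holds whenever demand is strictly decreasing.

There are $N$ firms in all, where $N$ is a multiple of $n$. In each period $t=1,2,\dots$ they are split into markets by a uniformly random *matching*, independent of the past and of their current choices. The case $N=n$ is a fixed market. FMJ's main treatments have $N=9$ and $n=3$.

The *relative profit* $R_i$ is firm $i$'s profit minus the average profit in its market. Relative profits sum to zero in each market. A firm is a *winner* if $R_i>0$ and a *loser* if $R_i<0$. It *deviates* if $q_i\ne w$.

Within a market, put $x_i=q_i-w$, $X=\sum_jx_j$ and $\phi(X)=P(nw+X)-P(nw)$. Let $\ell(s)\ge0$ be the left side of (W1) minus its right side. Then

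$$R_i=\phi(X)\Big(x_i-\frac Xn\Big)-\ell(q_i)+\frac1n\sum_j\ell(q_j),\tag{1}$$

and $\phi(X)X<0$ whenever $X\neq0$.

The inequality in part (a) of the next lemma is that of Morales and Fernandez-de-Cordoba (2012). Part (b) goes back to Schaffer (1989) and Vega-Redondo (1997).

**Lemma 1** *Let $q$ be the profile of quantities in one market.*

*(a) If $q_i=w$, then $R_i\ge0$, with equality if and only if $X=0$ and $\ell(q_j)=0$ for all $j$.*

*(b) If exactly one firm deviates, to $s$, then its relative profit is a number $-L_s<0$, and that of each rival is $L_s/(n-1)$.*

*(c) If some firm deviates, then $R_i(w,q_{-i})>0$ for some $i$.*

*(d) Suppose that all relative profits are zero and $q_j\ne w$. Then $R_j(w,q_{-j})>0$. If, in addition, $q_i=w$ and firm $i$ alone switches to $q_j$, then firm $j$ becomes a loser.*

**Proof** For (a), equation (1) gives $R_i=-\phi(X)X/n+\sum_j\ell(q_j)/n$. For (b), it gives $L_s=\frac{n-1}{n}[\ell(s)-\phi(s-w)(s-w)]>0$, and the rivals share this amount equally.

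If (c) fails, then (a) gives $X-x_i=0$ for all $i$. Summing yields $X=0$, so every $x_i$ is zero, a contradiction.

For (d), suppose that $R_j(w,q_{-j})=0$. By (a), $\sum_{k\ne j}x_k=0$ and $\ell(q_k)=0$ for $k\ne j$. Thus $X=x_j\ne0$ and $\phi(X)\ne0$. The firms $k\neq j$ earn equal profits, so by (1) they choose the same quantity, which must be $w$. Then $j$ is a loser by (b), a contradiction.

Finally, if $q_i=w$, then (a) gives $X=0$ and $\ell(q_k)=0$ for all $k$. After the switch $X=x_j$, so $R_j=\phi(x_j)x_j(1-1/n)<0$. $\square$

Let $K$ be the largest and $\gamma$ the smallest nonzero value of $|R_i|$ over all profiles. Put $\Lambda=\sum_{s\ne w}L_s$. Two given firms meet with probability $\theta=(n-1)/(N-1)$.

We write $\mathbb E_t$ and $\mathbb P_t$ for conditioning on the history before period $t$, and $\Delta f(t)=f(t+1)-f(t)$. The letters $C$ and $\delta$ denote positive constants that may change from line to line. In almost sure statements they may depend on the sample path. Finally, $f\sim g$ means $f/g\to1$, and $f\asymp g$ means $\delta g\le f\le Cg$ for large $t$.

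### 2.1 Pure strategy reinforcement and the stationary weight of the Walrasian state

Under WS-LS, a firm with $R_i\ge0$ keeps its quantity, and a loser draws uniformly from the other $m-1$ quantities. Independently, each firm errs with probability $\varepsilon$ and then draws uniformly from $\Gamma$. Let $\mu_\varepsilon$ be the stationary probability of the Walrasian state $(w,\dots,w)$.

**Proposition 1** *There is a constant $C$ such that, for all $\varepsilon\in(0,1/2]$, the expected time to reach the Walrasian state from any state is at most $C/\varepsilon$, and*
$$\varepsilon/C\le1-\mu_\varepsilon\le C\varepsilon .$$

**Proof** Let $Z$ be the number of deviating firms, and consider a state with $Z>0$. Suppose that some matching produces a loser. By Lemma 1(a), the loser is a deviator, and firms at $w$ stay there unless they err. Hence $Z$ falls in one period with probability at least $\delta$.

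If no matching produces a loser, the state is unchanged until the first error. With probability at least $\delta$, this error comes within $\lceil1/\varepsilon\rceil$ periods and consists of one deviator moving to $w$. So from any state the Walrasian state is reached within $N\lceil1/\varepsilon\rceil$ periods with probability at least $\delta^N$. This proves the first claim.

Now let $Z=1$. Until an error occurs, the deviator loses in every period and moves to $w$ with probability $1/(m-1)$. The expected time until either event is at most $m-1$, and the probability of an error by then is at most $N\varepsilon(m-1)$. By the first claim, the expected time to reach the Walrasian state is $O(1)$.

From the Walrasian state, the chain moves to $Z=1$ with probability at most $N\varepsilon$ and to $Z\ge2$ with probability at most $N^2\varepsilon^2$. It leaves with probability at least $\varepsilon/2$. The mean return time, which equals $1/\mu_\varepsilon$, therefore lies between $1+\varepsilon/2$ and $1+C\varepsilon$. $\square$

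The path to the Walrasian state is the one in FMJ's Proposition 1, whose footnote 10 sketches how to admit quantities above $w$. We allow a new error at each rest point along the path, as in Ellison (2000).

### 2.2 Roth–Erev reinforcement and almost sure convergence to the Walrasian state

Firm $i$ holds a propensity $A_{i,s}(t)$ for each quantity $s$. Independently of the other firms, it chooses $s$ with probability $p_{i,s}=A_{i,s}/S_i$, where $S_i=\sum_sA_{i,s}$. Only the propensity of the chosen quantity changes:

$$A_{i,s}(t+1)=\max\{v,\;A_{i,s}(t)+R_i(t)+b\}.\tag{2}$$

Here $v\ge0$ is the floor, and the aspiration level is the market average minus $b$. FMJ's rule has $b=0$. Initial propensities are positive and at least $v$.

Let $u_i=1-p_{i,w}$ and $U=\max_iu_i$. Let $D(t)$ count the periods before $t$ in which some firm deviates, and let $D_{i,s}(t)$ count those in which firm $i$ chooses $s$.

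Two examples show that a proof by dominance is not available.

*Example 1.* Take FMJ's triopoly, with zero cost, $\Gamma=\{20,23,30,36,40\}$ and $w=40$, but let $P(Q)=(120-Q)^3$. Against $(20,20)$, the quantity 40 gives $3R_i=40^3\cdot40=2{,}560{,}000$. The quantity 36 gives $3R_i=44^3\cdot32=2{,}725{,}888$. So $w$ is not dominant in relative profits, although it is the largest quantity.

*Example 2.* Let $n=4$, $\Gamma=\{1,2,3\}$, $P(Q)=12-Q$ and $c(q)=4q$, so that $w=2$. Against $(1,1,1)$ the three quantities give relative profits $0$, $9/4$ and $3$. Against $(3,3,3)$ they give $3$, $9/4$ and $0$. Against $(2,2,2)$ the unique best reply is 2. So no quantity is dominated.

**Proposition 2** *Under the RE rule (2), for every $v\ge0$ and $b\ge0$, the probability that each firm chooses $w$ converges to 1 almost surely. If $v>0$ and $b<0$, this convergence has probability zero.*

**Proof** Let $b\ge0$. Put $W_i=A_{i,w}$, $B_i=S_i-W_i$, $M=\sum_iS_i$ and $\sigma=\min_iS_i$. All of these are $O(t)$, and $W_i$ is nondecreasing by Lemma 1(a).

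Let $J(t)\in[0,NK]$ be the total amount added by truncation at the floor in period $t$. Relative profits sum to zero, and truncation requires a chosen propensity below $v+K$. Hence

$$\Delta M=Nb+J,\qquad \mathbb E_tJ\le NKm(v+K)/\sigma.\tag{3}$$

Let $r_i=\mathbb E_tR_i(w,q_{-i})$. Lemma 1(a) and (c) give

$$r_i\ge0,\qquad\sum_ir_i\ge\gamma\,\mathbb P_t(\text{some firm deviates})\ge\gamma U.\tag{4}$$

Define $\psi(y)=\log y-(K+b)/y$. For $0\le h\le K+b$,
$$\psi(y+h)-\psi(y)\ge\frac h{y+h}+\frac{h^2}{y(y+h)}=\frac hy .$$
Firm $i$ chooses $w$ with probability $W_i/S_i$, so

$$\mathbb E_t\Delta\psi(W_i)\ge(b+r_i)/S_i.\tag{5}$$

The increments $\Delta\psi(W_i)$ are nonnegative and bounded, so Lemma A1 applies to them.

*Case 1: $b=v=0$.* A truncated propensity becomes zero, and that firm never chooses that quantity again. Thus $M(t)\le\bar M:=M(1)+N(m-1)K$. Summing (5) over firms and periods and using (4), we get

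$$\mathbb E\,D(\infty)\le\frac{\bar M}\gamma\sum_i\Big(\log\frac{\bar M}{W_i(1)}+\frac K{W_i(1)}\Big).\tag{6}$$

Hence $D(\infty)$ and $\sum_tU(t)$ are almost surely finite. After the last deviation the propensities are constant. So $U$ is constant from then on, and it must be zero.

*Case 2: $b>0$.* By (5), $\mathbb E_t\Delta\psi(W_i)\ge\delta/t$. Lemma A1 then gives $\sigma(t)\ge\min_iW_i(t)\ge t^{\kappa}$ for some $\kappa>0$ and all large $t$.

Put $V=\sum_i[\log M-\psi(W_i)]$. Its $i$th term is at least $\log(M/W_i)\ge0$. Since $\sum_i1/S_i\ge N^2/M$, relations (3)–(5) give
$$\mathbb E_t\Delta V\le\frac{N(Nb+\mathbb E_tJ)}M-\frac{N^2b}M-\frac{\gamma U}M\le\frac C{\sigma M}-\frac{\gamma U}M .$$
As $M\asymp t$, the terms $C/(\sigma M)$ are summable. By Lemma A2, $V$ converges and $\sum_tU(t)/t<\infty$.

Because $V$ is bounded, $S_i\ge W_i\ge\delta t$, and so $|\Delta U|\le C/t$. Suppose that $U(t)\ge2\eta>0$ for arbitrarily large $t$. Then $U\ge\eta$ on each interval $[t,(1+\eta/C)t]$, and each such interval contributes at least a fixed positive amount to $\sum U(t)/t$. This is impossible, so $U\to0$.

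*Case 3: $b=0$ and $v>0$.* The floor now keeps adding propensity to non-Walrasian quantities. We proceed in three steps.

*Step 1: Walrasian propensities grow at least like a power of $t$.* Fix $j\ne i$. Suppose that $i$ chooses $w$ and meets $j$. Given the other choices, at most one quantity of $j$ makes $X=0$, and every quantity has probability at least $v/S_j$. By Lemma 1(a), $r_i\ge\theta\gamma v/S_j$. Choosing $j\neq i$ with $\min\{S_i,S_j\}=\sigma$, we obtain
$$\mathbb E_t\Delta\psi(W_i)\ge\frac{\theta\gamma v}{\sigma M}.$$

Let $\tau(t)=1+\sum_{k<t}1/\sigma(k)$. By (3) and Lemma A1, $M\le C\tau$. This has two consequences. First, $\Delta(\tau^2)\ge2\tau/\sigma\ge2\tau/M\ge\delta$, so $\tau\ge\delta\sqrt t$. Second, $\mathbb E_t\Delta\psi(W_i)\ge\delta\,\Delta\tau/\tau\ge\delta\,\Delta\log\tau$. By Lemma A1, there is almost surely a $\kappa\in(0,1)$ such that

$$W_i(t)\ge t^\kappa\quad\text{for all $i$ and all large $t$.}\tag{7}$$

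*Step 2: $\liminf U=0$.* By (7), $M\le C\tau=O(t^{1-\kappa})$. If $U$ were eventually bounded away from zero, (4) and (5) would give $\sum_i\mathbb E_t\Delta\psi(W_i)\ge\delta t^{\kappa-1}$. Lemma A1 would then give $\sum_i\psi(W_i)\ge\delta t^\kappa$ for large $t$. This contradicts $W_i=O(t)$.

*Step 3: once $U$ is small at a late date, it stays small.* Put $\eta=(1-e^{-\gamma})e^{-K}/N$. Fix $i$ and $s\ne w$, and let
$$y_t=R_i(t)\,\mathbf 1\{q_i(t)=s,\ U(t)\le\eta\}.$$
If $U\le\eta$, some other firm deviates with probability at most $N\eta$. Lemma 1(b) then gives $\mathbb E_t[e^{R_i}\mid q_i=s]\le e^{-\gamma}+N\eta e^K=1$. Thus $\mathbb E_te^{y_t}\le1$ in every period.

By Markov's inequality, $\sum_{k=a}^{t-1}y_k>3\log t$ has probability at most $t^{-3}$ for each $a<t$. By the Borel–Cantelli lemma, almost surely

$$\sum_{k=a}^{t-1}y_k\le3\log t\quad\text{for all large $t$ and all $a\le t$.}\tag{8}$$

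This holds simultaneously for all $i$ and $s\ne w$. By Step 2, we can choose $t_0$ with $U(t_0)\le\eta/3$, so large that (7), (8) and $3mt^{-\kappa}\log t\le\eta/2$ hold for all $t\ge t_0$.

Suppose that $U\le\eta$ in periods $t_0,\dots,t-1$. In these periods $A_{i,s}(k+1)=\max\{v,A_{i,s}(k)+y_k\}$. Apply (8) from the last date in $[t_0,t]$ at which $A_{i,s}=v$, or from $t_0$ if there is none. This gives $A_{i,s}(t)\le A_{i,s}(t_0)+3\log t$. Since $W_i$ is nondecreasing,
$$u_i(t)\le\frac{B_i(t)}{W_i(t)}\le\frac{B_i(t_0)}{W_i(t_0)}+\frac{3m\log t}{t^\kappa}\le\frac{\eta/3}{1-\eta/3}+\frac\eta2\le\eta .$$
By induction, these bounds hold for all $t\ge t_0$. Therefore

$$B_i(t)=O(\log t),\qquad U(t)=O(t^{-\kappa}\log t),\tag{9}$$

which completes Case 3.

*The converse.* Let $v>0$ and $b<0$. On the event $U\to0$ we have $W_i\to\infty$, because $u_i\ge v/S_i$. We also have $D(t)=o(t)$ almost surely on this event, by Lemma A1. Once $W_i$ is large, it falls by $|b|$ in every period without a deviation and rises by at most $K$ in the others. This contradicts $W_i\to\infty$. $\square$

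With a positive floor, then, the market average is exactly the highest aspiration level in the family (2) that yields Walrasian convergence.

### 2.3 The speed of Roth–Erev learning

The three ways of keeping propensities nonnegative lead to the same limit at different speeds.

**Proposition 3** *Under the RE rule (2), the following hold almost surely for every firm $i$ and every $s\neq w$.*

*(i) If $b=v=0$, then $p_{i,w}(t)=1$ for all large $t$. The expected number of non-Walrasian periods satisfies (6).*

*(ii) If $b=0$, $v>0$ and $N\ge3$, then $U(t)=O(t^{-1/2}\log t)$ and*
$$D_{i,s}(t)\sim\sqrt{2vt/\Lambda}.$$
*If $b=0$, $v>0$ and $N=2$, then $D_{1,s}(t)D_{2,s}(t)\sim2vt/\Lambda$.*

*(iii) If $b>K$, then $\log D_{i,s}(t)/\log t\to1-L_s/b$.*

**Proof** Part (i) was shown in Case 1 above.

(ii) Let $\tau_i(t)=1+\sum_{k<t}1/S_i(k)$, which tends to infinity. We first show that $D_{i,s}\sim v\tau_i$.

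Call a deviation *joint* if another firm in the population deviates in the same period. By (9), the conditional probability of a joint deviation by $i$ is at most $NUB_i/S_i=o(1/S_i)$. By Lemma A1, firm $i$ makes $o(\tau_i)$ joint deviations.

The excess $A_{i,s}-v$ rises only at joint deviations by $i$, and then by at most $K$. Any other choice of $s$ with positive excess lowers the excess by $L_s$ or brings it to zero. So $s$ is chosen with positive excess only $o(\tau_i)$ times. Such a choice has conditional probability at least $(v/S_i)\mathbf 1\{A_{i,s}>v\}$, so Lemma A1 gives
$$\sum_{k<t}\mathbf 1\{A_{i,s}(k)>v\}/S_i(k)=o(\tau_i).$$
A choice of $s$ with zero excess has conditional probability $(v/S_i)\mathbf 1\{A_{i,s}=v\}$. Applying Lemma A1 again,

$$\sum_{k<t}p_{i,s}(k)\sim D_{i,s}(t)\sim v\tau_i(t).\tag{10}$$

Next we compute the growth of $W_i$. With probability $p_{j,s}(1+O(U))$, firm $j$ chooses $s$ and is the only deviator among the firms other than $i$. Averaged over matchings, $w$ then earns firm $i$ a relative profit of $\theta L_s/(n-1)=L_s/(N-1)$. Two or more of the other firms deviate with probability $O(U\sum_{j\ne i}u_j)$. Hence
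$$\mathbb E_t\Delta W_i=(1+o(1))\sum_{j\ne i}\sum_{s\ne w}p_{j,s}\frac{L_s}{N-1}.$$
Put $a=v\Lambda/(N-1)$. By (10) and Lemma A1, $S_i\sim W_i\sim a\sum_{j\ne i}\tau_j$. Equivalently,

$$\Delta\tau_i\sim\frac1{a\sum_{j\ne i}\tau_j}.\tag{11}$$

The increments of $\sum_{i<j}\tau_i\tau_j$ therefore tend to $N/a$, and so

$$\sum_{i<j}\tau_i\tau_j\sim\frac{N(N-1)t}{v\Lambda}.\tag{12}$$

For $N=2$, the claim follows from (10) and (12).

For $N\ge3$, extend each $\tau_i$ to real $t$ by linear interpolation. Let $\tau_+$ and $\tau_-$ be the largest and the smallest of them, and put $\lambda=\tau_+/\tau_-$. When $\lambda>1$, let $T\ge\tau_-$ be the sum of the other $N-2$. At almost every such $t$, (11) gives
$$\frac{(\log\tau_-)'}{(\log\tau_+)'}=(1+o(1))\frac{1+T/\tau_-}{1+T/\tau_+}\ge(1+o(1))\frac{2\lambda}{1+\lambda}.$$
Fix $\zeta>0$. At almost every large $t$ with $\lambda\ge1+\zeta$, we get $(\log\lambda)'\le-\delta(\log\tau_+)'$. Since $\tau_+\to\infty$, the ratio $\lambda$ is eventually at most $1+\zeta$ and remains so. Thus $\lambda\to1$.

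Now (12) gives $\tau_i\sim\sqrt{2t/(v\Lambda)}$, and (10) gives the formula for $D_{i,s}$. Also $W_i\sim\sqrt{2v\Lambda t}$, and $B_i=O(\log t)$ gives the bound on $U$.

(iii) Every reinforcement lies between $b-K>0$ and $b+K$, so truncation never occurs. Since $p_{i,s}\ge\delta/t$, Lemma A1 shows that $D_{i,s}\to\infty$, and hence $A_{i,s}\asymp D_{i,s}$. By Proposition 2 and Lemma A1, $D(t)=o(t)$, so $S_i\sim bt$. It follows that
$$\mathbb E_t\Delta\log A_{i,s}\sim\frac{b-L_s}{bt}.$$
Lemma A1 completes the proof. $\square$

In part (ii) all non-Walrasian quantities are asymptotically equally frequent, whatever their losses. In FMJ's experimental market, $L_s=\frac23(40-s)^2$ and $\Lambda=1610/3$. Each firm therefore chooses the collusive quantity asymptotically $\sqrt{3vt/805}$ times, and the Cournot–Nash quantity just as often.

### 2.4 Börgers–Sarin reinforcement with any number of firms and quantities

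The state is now the profile $p$ of mixed strategies, and $u_i$, $U$ and $D$ are defined as before. Fix $\hat\pi>K$ and put $\alpha=|R_i|/\hat\pi$. When profits are nonnegative, FMJ's choice of $\hat\pi$ as the largest profit satisfies this condition.

Suppose that firm $i$ has chosen $s$, and let $s'$ denote any other quantity. If $R_i=0$, its strategy is unchanged. Otherwise it updates as follows:

$$\begin{aligned}
\text{winner:}\quad&p_{i,s}\leftarrow(1-\alpha)p_{i,s}+\alpha,&&p_{i,s'}\leftarrow(1-\alpha)p_{i,s'};\\
\text{loser:}\quad&p_{i,s}\leftarrow(1-\alpha)p_{i,s},&&p_{i,s'}\leftarrow p_{i,s'}+\beta(1-p_{i,s'}),
\end{aligned}$$

where $\beta=\alpha p_{i,s}/(m-2+p_{i,s})$ is computed before the update. This is the rule in FMJ's Appendix D, with the subscripts in $\beta$ read so that the probabilities add up to one.

Let $\alpha_0=\gamma/\hat\pi$ and $\alpha_1=K/\hat\pi<1$. We use three properties of the rule.

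- (B1) No probability is multiplied by less than $1-\alpha_1$. In particular, fully mixed states stay fully mixed.
- (B2) After a loss with $s$, each of the firm's probabilities is at least $\delta p_{i,s}$, and none has risen by more than $p_{i,s}$. Here $p_{i,s}$ is the value before the update and $\delta=\min\{1-\alpha_1,\alpha_0/(m-1)\}$.
- (B3) If firm $i$ is the only deviator in the population, then $u_i$ is multiplied by $1-\beta$. For each rival $j$ in its market, $u_j$ is multiplied by at most $1-\alpha_0$. The other firms do not update.

The last property follows from Lemma 1(b).

Every state in which all firms choose the same quantity with certainty is absorbing. The main task is to show that only the Walrasian one can be approached from a fully mixed state.

**Proposition 4** *Under the BS rule, from every fully mixed initial state, the probability that each firm chooses $w$ converges to 1 almost surely. If $m\ge3$, then almost surely exactly one firm $i$ deviates infinitely often, and*
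$$u_i(t)\asymp t^{-1/2},\qquad D(t)\asymp\sqrt t,\qquad u_j(t)\le e^{-\delta\sqrt t}\ \text{ for $j\ne i$ and large $t$.}$$

**Proof** Periods without a deviation leave the state unchanged, and the state is always fully mixed. So there are almost surely infinitely many periods with a deviation. Let $G$ be the event that only finitely many periods have two or more deviators, and let $h(p)$ be its probability from state $p$.

*Step 1: for each $\eta>0$, $h$ is bounded away from zero on the fully mixed states with $p_{i,w}\ge\eta$ for all $i$.* Observe the process only in periods with a deviation, and call such a period good if it has exactly one deviator. By (B3), good periods preserve the inequalities $p_{i,w}\ge\eta$. We check the conditions of Lemma A3 for
$$Y=\sum_{i<j}\sqrt{u_iu_j}\le N^2.$$

The next observed period is bad with probability at most $\sum_{i<j}u_iu_j/U\le Y$. It is good with probability at least $\eta^{N-1}$.

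Given any lone deviation, each pair of firms contains a non-deviator, who meets the deviator with probability $\theta$. By (B3), the new value $Y'$, averaged over matchings, is at most $\rho Y$, where $\rho=1-\theta(1-\sqrt{1-\alpha_0})<1$. In particular, at least one of the finitely many matchings gives $Y'\le\rho Y$. Lemma A3 proves the claim.

*Step 2: $h$ is bounded away from zero on all fully mixed states.* An *outcome* $o$ is a profile of quantities together with a matching. Call it *live* if some relative profit is nonzero, and let $\mathcal O$ be the set of live outcomes. A live outcome has a loser. Write $p(o)$ for the probability of $o$, and $T_op$ for the state that follows it. Outcomes that are not live leave the state unchanged, so

$$h(p)=\sum_{o\in\mathcal O}\frac{p(o)}{p(\mathcal O)}\,h(T_op).\tag{13}$$

Suppose that $\inf h=0$. Call a sequence $(p^k)$ of fully mixed states *vanishing* if it converges and $h(p^k)\to0$. Let $\Gamma_i$ be the support of firm $i$'s strategy in the limit. Choose a vanishing sequence for which $\sum_i|\Gamma_i|$ is as large as possible.

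Call a live outcome $o$ *likely* if $\limsup_kp^k(o)/p^k(\mathcal O)>0$. If $o$ is likely, then by (13) a subsequence of $(T_op^k)$ is vanishing. Its supports contain the sets $\Gamma_i$ by (B1), and so they equal these sets by maximality. The winner's update and (B2) now give the following property, for every vanishing sequence with supports $\Gamma_i$:

$(*)$ In a likely outcome, every winner $i$ has $q_i\in\Gamma_i$, and every loser $i$ with $q_i\in\Gamma_i$ has $\Gamma_i=\Gamma$.

Choose $z_i\in\Gamma_i$ for each $i$, taking $z_i=w$ whenever $w\in\Gamma_i$. By Step 1, $z\ne(w,\dots,w)$.

No matching makes $z$ live. Otherwise that outcome would be likely, because its probability has a positive limit. A loser $i$ in it would have $z_i\ne w$ by Lemma 1(a), and hence $w\notin\Gamma_i$, contrary to $(*)$.

Since $\mathcal O$ is finite, some likely outcome $o$ exists. Let $q$ be its profile. Pass to a subsequence along which $p^k(o)\ge\delta p^k(\mathcal O)$, the states $\tilde p^k=T_op^k$ converge, and the same firm $i$ has the largest value of $p^k_{j,q_j}$ among the losers $j$. Denote this value by $\varepsilon_k$. Then $p^k(\mathcal O)\le C\varepsilon_k$, and $(\tilde p^k)$ is vanishing with the same supports.

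For a winner $j$, the probability $p^k_{j,q_j}$ has a positive limit by $(*)$, so $\tilde p^k_{j,s}\le Cp^k_{j,s}$ for all $s$. For a loser $j$, (B2) gives $\tilde p^k_{j,s}\le p^k_{j,s}+\varepsilon_k$. The other firms do not update. Multiplying over firms, we get $\tilde p^k(o')\le C(p^k(o')+\varepsilon_k)$ for every outcome $o'$. Together with (B2) for firm $i$, this gives
$$\tilde p^k(\mathcal O)\le C\varepsilon_k,\qquad\tilde p^k_{i,s}\ge\delta\varepsilon_k\quad\text{for all }s\in\Gamma.$$
Consequently, every live outcome in which the firms other than $i$ choose $z_{-i}$ is likely for $(\tilde p^k)$. There are two cases.

If $z_i\ne w$, then $w\notin\Gamma_i$. By Lemma 1(d), firm $i$ wins with $w$ against $z_{-i}$ under any matching. This contradicts $(*)$.

If $z_i=w$, take $j$ with $z_j\ne w$ and a matching in which $i$ meets $j$. By Lemma 1(d), firm $j$ loses when $i$ switches to $z_j$. Then $(*)$ gives $\Gamma_j=\Gamma$, although $w\notin\Gamma_j$. This contradiction completes Step 2.

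*Step 3: convergence.* By Lévy's zero–one law, $h(p(t))=\mathbb P_t(G)\to\mathbf 1_G$ almost surely. By Step 2, $G$ has probability one. By (B3), each $u_i$ is eventually nonincreasing.

Suppose that its limit is $u^*>0$. Then in every late period some $s\neq w$ has $p_{i,s}\ge u^*/m$. By Lemma A1, firm $i$ chooses such a quantity infinitely often. Each late choice of this kind multiplies $u_i$ by at most $1-\alpha_0u^*/m^2$, a contradiction. So $U\to0$.

*Step 4: only one firm keeps deviating.* Let $m\ge3$, so that a loss with $s$ has

$$\frac{\alpha_0}{m-1}\,p_{i,s}\le\beta\le\alpha_1p_{i,s}.\tag{14}$$

Choose $\eta\in(0,1)$ with $\rho=(1-\theta\alpha_0)/(1-\eta)<1$. Start from a state with $U\le\eta$, and take $i$ with $u_i=U$. Again observe only periods with a deviation, but now call one good if $i$ alone deviates. Good periods preserve $U\le\eta$. Put $Y=\sum_{j\ne i}u_j/u_i$, which is initially at most $N$.

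The next observed period is bad with probability at most $Y$, and good with probability at least $(1-\eta)^{N-1}/(1+Y)$. Given any lone deviation by $i$, (14) shows that $u_i$ is multiplied by at least $1-\eta$. Averaged over matchings, each other $u_j$ is multiplied by at most $1-\theta\alpha_0$. So the average of $Y'$ is at most $\rho Y$, and Lemma A3 applies as in Step 1.

Thus, whenever $U(t)\le\eta$, the event that only one firm deviates infinitely often has conditional probability at least a fixed $\delta>0$. By Step 3 and Lévy's zero–one law, this event has probability one.

*Step 5: rates.* Fix $i$ and work on the event that $i$ is this firm. Put $F(t)=\sum_{k<t}u_i(k)$. By Lemma A1, $F\to\infty$ and $D\sim F$.

Let $\xi_t=\mathbf 1\{q_i\ne w\}\,p_{i,q_i}/u_i\in[0,1]$. For large $t$, (B3) and (14) give $\Delta(1/u_i)\asymp\xi_t$. Moreover,
$$\frac{u_i}{m-1}\le\mathbb E_t\xi_t=\sum_{s\ne w}\frac{p_{i,s}^2}{u_i}\le u_i .$$
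Lemma A1 gives $1/u_i\asymp F$. Hence $\Delta(F^2)=2Fu_i+u_i^2\asymp1$, so $F\asymp\sqrt t$ and $u_i\asymp t^{-1/2}$.

Finally, by Lemma A1, the number of times that $i$ deviates in the market of $j$ is asymptotic to $\theta F$. Each late occasion multiplies $u_j$ by at most $1-\alpha_0$, and $u_j$ is eventually nonincreasing. This gives the last bound. $\square$

## 3 Conclusions

In a symmetric Cournot game satisfying Assumption W, the RE and BS rules with the market average as aspiration level converge almost surely to the Walrasian outcome from every fully mixed state. This does not depend on linear demand, on a cap on output, or on dominance. The proofs rest mainly on two facts: relative profits sum to zero, and the Walrasian quantity never falls below the average.

The rules differ in how the remaining deviations are shared. Take at least three firms and three quantities. Under RE with a zero floor, deviations stop. Under RE with a positive floor, their number grows like $\sqrt t$ and is spread evenly over firms. Under BS it also grows like $\sqrt t$, but eventually a single firm accounts for all of them. Individual data from long experiments could therefore help to tell the rules apart.

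The analysis has limits. It assumes identical firms that use a common rule, and a finite set of quantities that contains $w$. For RE with a positive floor and $N=2$, it determines only the product of the two firms' deviation counts. The rates are asymptotic and need not describe sixty rounds of play.

## Appendix. Probabilistic tools

The first two lemmas are published results. The first is an extension of Lévy's conditional Borel–Cantelli lemma.

**Lemma A1** (Freedman 1973) *Let $\xi_t\geq 0$ be bounded by a deterministic constant and determined by the end of period $t$. Almost surely, $\sum_t\xi_t$ and $\sum_t\mathbb E_t\xi_t$ are both finite or both infinite. In the second case the ratio of their partial sums tends to 1.*

**Lemma A2** (Robbins and Siegmund 1971) *Let $V_t,a_t,e_t\ge0$ be determined before period $t$, with $\mathbb E_tV_{t+1}\le V_t-a_t+e_t$. Almost surely on the event $\sum_te_t<\infty$, the sequence $V_t$ has a finite limit and $\sum_ta_t<\infty$.*

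**Lemma A3** *Let each step of a Markov chain be labelled good or bad. Let $Y\ge0$ be a function of the state, initially at most $y$, and let $Y'$ be its next value. Suppose that there are $\rho\in(0,1)$ and $\delta>0$ such that, as long as all steps have been good:*

*(i) the next step is bad with probability at most $Y$;*

*(ii) the conditional expectation of $Y'\mathbf 1\{\text{the step is good}\}$ is at most $\rho Y$;*

*(iii) if $Y\le y$, then with probability at least $\delta$ the step is good and $Y'\le\rho Y$.*

*Then the probability that all steps are good is at least a positive number that depends only on $y$, $\rho$ and $\delta$.*

**Proof** Choose $k$ with $\rho^ky\le(1-\rho)/2$. By (iii), with probability at least $\delta^k$ the first $k$ steps are good and leave $Y\le(1-\rho)/2$. From there, (i) and (ii) show that the first bad step comes after exactly $l$ further good steps with probability at most $\rho^l(1-\rho)/2$. These bounds sum to $1/2$. So all steps are good with probability at least $\delta^k/2$. $\square$
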